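\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}

\title{On the Diameter of a Tree of $k$-Sums of Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Diameters of Trees of $k$-Sums}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Decomposition theorems in the style of Seymour build a constraint matrix from blocks by a tree of sums. To bound diameters in this way, one must avoid losing a polynomial factor at each sum. We show that this is possible when the sums have bounded order and the matrix has no long line.

Suppose that the matrix has $n$ columns, that each sum shares at most $k$ constraints, and that the dual of the column matroid has no $(\ell+1)$-point line as a minor. If the tree has maximum degree $\theta$, and the summands with one appended column have diameter at most $D$, then the diameter is at most $(D+1)^2n^{O(\log(k\ell\theta))}$. For trees of any degree, the diameter is at most $n^{O(c+\log(k\ell))}$ whenever certain local polyhedra at the nodes satisfy a polynomial Hirsch bound with exponent $c$.

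As a consequence, any tree of 2-sums, or of modular sums along at most $k$ variables, of integer matrices with subdeterminants at most $\Delta$ has diameter at most $n^{O(\log(2k\Delta))}$. Such a sum can have exponentially large subdeterminants under every column scaling. Further, every matrix of branch-width $k$ has diameter at most $n^{O(\log(k\ell))}$.
\end{abstract}

\section{Introduction}

The \emph{diameter} of a polyhedron is the largest distance between two vertices in its vertex-edge graph. It limits how fast the simplex method can be under any pivot rule. For $f$ facets and dimension $\mathfrak d$, the general upper bound is the quasi-polynomial $f^{\log \mathfrak d+2}$ of Kalai and Kleitman \cite{kk}; see \cite{lgy} for the latest refinement. A disproof of the polynomial Hirsch conjecture has recently been reported \cite{oai} (see \cite{cw}). Nothing below depends on that report, but it sharpens the question of which constraint matrices guarantee a polynomial diameter.

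The best-known sufficient condition is numerical. Totally-unimodular (TU) matrices give polynomial diameter \cite{df}. More generally, the diameter is polynomial in $\mathfrak d$ and the largest subdeterminant $\Delta$ \cite{bdehn,dh}. A second condition is sparsity. Kalai proved that, for fixed $\rho$, the diameter is polynomial if every $j$-dimensional face has at most $\rho j$ facets; see \cite{kalai}.

Borgwardt, Grewe and Lee \cite{bgl,bgl-sp} began the study of a structural condition, with Seymour's decomposition of regular matroids \cite{seymour} and staircase linear programs in mind. They proved that the diameter of a 2-sum is at most quadratic in the diameters of its summands, and they asked about 3-sums and iterated sums. Iteration is the main difficulty. A decomposition theorem produces a tree with an unbounded number of sums. Even if the tree is split in a balanced way, a polynomial loss at each split gives only a quasi-polynomial bound, which holds for all polyhedra anyway.

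In this paper, we treat whole trees of sums. Besides the order $k$ of the sums, our bounds involve the \emph{line length} $\ell$ of the matrix. This is a matroid invariant that bounds the number of edge directions in a two-dimensional face. It is at most $3$ for TU matrices, and at most $4$ for \emph{dyadic} matrices, whose nonzero subdeterminants are signed powers of two. We prove the following.

\begin{itemize}
\item For a single sum of order $k$, the diameter is $O(2^kn(D+1)^2)$. Here $D$ bounds the diameters of the summands with one appended column. No assumption on $\ell$ is needed (Theorem~\ref{thm:one}).
\item For a tree of sums with maximum degree $\theta$, the diameter is at most $(D+1)^2n^{O(\log(k\ell\theta))}$. So the dependence on the summands stays quadratic, however many sums are taken (Theorem~\ref{thm:tree}(a)).
\item For a tree of any degree, the diameter is at most $n^{O(c+\log(k\ell))}$, provided that the local polyhedra of Definition~\ref{def:tame} satisfy a polynomial bound with exponent $c$ (Theorem~\ref{thm:tree}(b)).
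\item For fixed $k$ and $\Delta$, all trees of modular sums of order $k$ of integer matrices with subdeterminants at most $\Delta$ have polynomial diameter (Theorem~\ref{thm:modular}). This includes all trees of 2-sums of such matrices.
\end{itemize}

The last class is covered by neither of the two earlier conditions. Its subdeterminants can be exponential under every column scaling (Remark~\ref{rem:example}). Its blocks include dual transportation polyhedra, which can have quadratically many facets in their dimension.

Two limitations should be stated at once. Our exponents are large, so we do not improve the known bounds for TU matrices, and we do not decide whether TU polyhedra satisfy the Hirsch bound. We also do not obtain a polynomial bound for trees of sums when $\ell$ is unbounded.

\subsection{Outline}

The rest of Section 1 fixes terminology and introduces \emph{schedules}, which let the summands follow a common path independently of each other. In Section~\ref{sec:main}, we first treat a single sum. We then bound the cost of merging schedules by a quantity that does not depend on $n$, and we choose an order of merges whose total cost is polynomial. Section~\ref{sec:app} contains the applications to modular sums and to branch-width. Section~\ref{sec:outlook} lists open questions.

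\subsection{Notation and Terminology}

Let $A$ be a real matrix with column set $E$, and let $n=|E|\ge2$. A \emph{polyhedron with matrix $A$} is a nonempty set of the form $\{x: Ax=b,\ x\ge0\}$. As in \cite{bgl}, $d(A)$ is the largest diameter of such a polyhedron. Appending a zero column does not change $d(A)$. We do not assume that polyhedra are bounded or simple. Logarithms are to base $2$, and all constants hidden by $O(\cdot)$ are absolute.

We use two classical bounds. A pointed polyhedron of dimension $\mathfrak d\ge1$ with $f$ facets has diameter at most $f^{\log\mathfrak d+2}$ \cite{kk}, and at most $2^{\mathfrak d-1}f$ \cite{larman,ehrr}.

For $S\subseteq E$, let $A_S$ be the corresponding column submatrix and let $\nu(S):=\dim\ker A_S$. The set $S$ is \emph{independent} if $\nu(S)=0$. The smallest face containing a point with support $S$ has dimension $\nu(S)$. A \emph{circuit} is a nonzero vector of $\ker A$ with inclusion-minimal support. The \emph{connectivity} of $X\subseteq E$ is
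\[
\lambda(X):=\dim(\spn A_X\cap\spn A_{E\setminus X}).
\]
It satisfies $\lambda(X)=\lambda(E\setminus X)$ and $\lambda(X\cup Y)\le\lambda(X)+\lambda(Y)$ \cite{oxley}.

We have $\lambda(X)\le k$ exactly when, after row operations, at most $k$ rows involve both $X$ and $E\setminus X$. We then call $A$ a \emph{sum of order $k$}. The 2-sum and the 3-sum of \cite{bgl} are sums of order $1$ and $2$, respectively.

If $X_1,\dots,X_s$ are disjoint and $V_i\subseteq X_i$, then adding the sets $V_i$ one at a time shows that
\begin{equation}\label{eq:nullity}
\nu(V_1\cup\dots\cup V_s)\le\sum_{i=1}^s\nu(V_i)+\sum_{i=2}^s\lambda(X_i).
\end{equation}

\begin{definition}
A \emph{decomposition} of $A$ is a tree $T$ together with a partition of $E$ into possibly empty \emph{bags} $E_z$, one for each node $z$. For a subtree $C$, let $E(C)$ be the union of its bags. The \emph{branches} at $z$ are the sets $E(C)$ for the components $C$ of $T-z$. The decomposition has \emph{order $k\ge1$} if $\lambda(B)\le k$ for every branch $B$.
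\end{definition}

We may delete empty leaves and suppress empty nodes of degree two. So we assume that $T$ has at most $2n$ nodes.

The coordinate functionals $w\mapsto w_e$ on $\ker A$ represent the dual $M^*$ of the column matroid of $A$. This is the matroid of the normal vectors of the inequalities $x_e\ge0$.

\begin{definition}
The \emph{line length} of $A$ is the least integer $\ell\ge2$ such that $M^*$ has no $U_{2,\ell+1}$-minor. Equivalently, it is the least $\ell\ge2$ such that, whenever $\nu(S)=2$, there are at most $\ell$ pairwise non-proportional nonzero coordinate functionals on $\ker A_S$.
\end{definition}

A dyadic matrix represents the same matroid over $\mathrm{GF}(3)$ as over $\R$. Hence its line length is at most $4$.

At a node of large degree, the bag alone does not describe the summand, because the branches also interact through the node. The following local polyhedra account for this. In them, each branch is either reduced to an independent set, so that it has no freedom of its own, or made to move along a prescribed circuit.

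\begin{definition}\label{def:tame}
Let $z$ be a node, let $Y$ be a union of $q\ge0$ branches at $z$, and let $g$ be a circuit of $A$ or zero. Let $S\subseteq E\setminus Y$ meet every branch at $z$ in an independent set. A polyhedron with matrix $[\,A_S\mid A_Yg_Y\,]$ is a \emph{local polyhedron}. The decomposition is \emph{$c$-tame}, where $c\ge1$, if every local polyhedron with $f$ facets has diameter at most $(f+q+2)^c$.
\end{definition}

\subsection{Schedules}

Fix a polyhedron $P$ with matrix $A$ and two distinct vertices $u,v$. A \emph{guide} is a path $x:[0,\tau]\to P$ from $u$ to $v$, with $\tau$ a positive integer, that is linear on each \emph{leg} $[j-1,j]$. Its \emph{directions} are the vectors $x(j)-x(j-1)\in\ker A$.

We use two guides. The \emph{straight guide} has $\tau=1$. For the \emph{circuit guide}, write $v-u$ as a sum of $\tau\le n$ circuits that are sign-compatible with $v-u$ \cite{rock}, and use these as the directions. Each coordinate then stays between its values at $u$ and at $v$, so the path lies in $P$.

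For $X\subseteq E$, put $b_X(t):=A_Xx(t)_X$. A set $S\subseteq X$ \emph{carries} the time $t$ if $b_X(t)$ is a nonnegative combination of the columns of $A_S$.

\begin{definition}
A \emph{schedule} for $X$ of length $N$ consists of independent sets $S_1,\dots,S_N\subseteq X$ and times $0=t_0\le\dots\le t_N=\tau$ such that
\begin{enumerate}
\item[(i)] $[t_{i-1},t_i]$ lies in one leg, and $S_i$ carries every time in it;
\item[(ii)] $\nu(S_i\cup S_{i+1})\le1$ for $i<N$;
\item[(iii)] $S_1=\supp(u)\cap X$ and $S_N=\supp(v)\cap X$.
\end{enumerate}
We write $N(X)$ for the least length of a schedule for $X$.
\end{definition}

\begin{lemma}\label{lem:walk}
The distance between $u$ and $v$ in $P$ is less than $N(E)$.
\end{lemma}

\begin{proof}
The vector $b_E(t)$ is the right-hand side of $P$ for all $t$. So each $S_i$ contains the support of exactly one vertex of $P$. By (ii), consecutive vertices lie on a face of dimension at most one. By (iii), the first vertex is $u$ and the last is $v$. \qed
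\end{proof}

The next lemma turns sets that are not independent into a schedule. Its idea comes from the bands and jumps of Borgwardt, Grewe and Lee \cite{bgl}: an edge covers a range of a linking parameter, and one changes edges inside a slice.

\begin{lemma}\label{lem:refine}
Suppose that $U_1,\dots,U_M\subseteq X$ and $0=t_0\le\dots\le t_M=\tau$ satisfy (i), and that $U_1\supseteq\supp(u)\cap X$ and $U_M\supseteq\supp(v)\cap X$. Suppose that
\[
d(A_{U_j}),\qquad d(A_{U_j\cup U_{j+1}}),\qquad d([\,A_{U_j}\mid -A_Xg_X\,])
\]
are at most $D$ for all $j$ and all directions $g$ of the guide. Then $N(X)\le6M(D+1)^2$.
\end{lemma}

\begin{proof}
We first divide $[t_{j-1},t_j]$ into at most $D+1$ intervals, each carried by an independent subset of $U_j$. If $t_{j-1}=t_j$, one subset suffices by Carath\'eodory's theorem. Otherwise, let $g$ be the direction of the leg, let $s^*:=t_j-t_{j-1}$, and consider
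\[
R:=\{(y,s)\ge0:\ A_{U_j}y-sA_Xg_X=b_X(t_{j-1})\}.
\]
For $s\le s^*$, the equation says that $A_{U_j}y=b_X(t_{j-1}+s)$. So $R$ has a vertex with $s=0$ and a point with $s=s^*$.

Walk from that vertex to a vertex with the largest value of $s$, in at most $D$ steps. If this value is below $s^*$, continue along an unbounded edge on which $s$ increases. The ranges of $s$ on these at most $D+1$ edges cover $[0,s^*]$. They still do so after we discard the edges on which $s$ is constant.

For a remaining edge, let $S$ be the support of $y$ in its relative interior. The kernel of $[\,A_S\mid -A_Xg_X\,]$ is a line on which $s$ does not vanish identically, so $S$ is independent. It carries $t_{j-1}+s$ for every $s\le s^*$ in the range of the edge. Sorting and trimming the ranges gives the division.

Concatenate the sets obtained for all $j$. Put $\supp(u)\cap X$ in front and $\supp(v)\cap X$ at the end, both with intervals of length zero. This gives at most $3M(D+1)$ independent sets that satisfy (i) and (iii).

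Two consecutive sets $S,S'$ carry a common time $t$. They lie in a common set $V$ of the form $U_j$ or $U_j\cup U_{j+1}$. So they determine two vertices of $\{y\ge0:A_Vy=b_X(t)\}$. Between $S$ and $S'$, insert the supports of the at most $D+1$ vertices of a shortest path joining these two, each with the interval $[t,t]$. Now (ii) holds as well. The total length is at most $3M(D+1)(D+2)\le6M(D+1)^2$. \qed
\end{proof}

Let $X$ be the disjoint union of $X_1,\dots,X_s$. We call $V\subseteq X$ \emph{thin} if every $V\cap X_i$ is independent, and \emph{almost thin} if $\sum_i\nu(V\cap X_i)\le1$.

\begin{lemma}\label{lem:merge}
There are thin sets $U_1,\dots,U_M$, with $M\le\sum_iN(X_i)$, and times that satisfy (i) and (iii), such that every $U_j\cup U_{j+1}$ is almost thin.

Consequently, suppose that $d(A_V)\le D$ for all almost thin $V$, and that $d([\,A_V\mid-A_Xg_X\,])\le D$ for all thin $V$ and all directions $g$. Then
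\[
N(X)\le6(D+1)^2\sum_{i=1}^sN(X_i).
\]
\end{lemma}

\begin{proof}
Run shortest schedules for the sets $X_i$ side by side. Among the schedules that have not reached their last set, repeatedly advance one whose current interval ends first. Let $U_j$ be the union of the current sets after $j-1$ advances. Since $b_X=\sum_ib_{X_i}$, this union carries every time that lies in all the current intervals. Only one schedule advances at a time, so $U_j\cup U_{j+1}$ is almost thin. The second claim follows from Lemma~\ref{lem:refine}. \qed
\end{proof}

\section{A Diameter Bound for Trees of Sums}\label{sec:main}

For $X\subseteq E$, put
\[
D_X:=\max\{\,d([\,A_X\mid h\,]):\ h\in\spn A_X\cap\spn A_{E\setminus X}\,\}.
\]
For a 2-sum written with a single shared row, $h$ is a multiple of a unit column. Apply Lemma~\ref{lem:refine} to the straight guide with $M=1$ and $U_1=X$. This gives
\begin{equation}\label{eq:bag}
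N(X)\le6(D_X+1)^2 .
\end{equation}
We can now bound the diameter of a single sum of any order.

\begin{theorem}\label{thm:one}
If $E$ is the disjoint union of $X$ and $Y$, and $\lambda(X)\le k$, then
\[
d(A)\le6\cdot2^k\,n\,\big((D_X+1)^2+(D_Y+1)^2\big).
\]
\end{theorem}

\begin{proof}
Take the sets $U_j$ of Lemma~\ref{lem:merge} for $X$ and $Y$. Each contains the support of a vertex of $P$. The first such vertex is $u$ and the last is $v$. By \eqref{eq:nullity}, consecutive vertices lie on a face of dimension at most $k+1$, which has diameter at most $2^kn$. Now use \eqref{eq:bag}. \qed
\end{proof}

The factor $n$ counts the facets of a face of small dimension, and it is what prevents iteration. We now remove it using the line length $\ell$.

For fixed $\ell$, a simple real matroid of rank $r$ with no $U_{2,\ell+1}$-minor has at most a constant times $r^2$ elements \cite{gk}. We need a bound that is polynomial in $\ell$ as well. It follows from Kung's contraction argument \cite{kung} and the following theorem of Dvir, Saraf and Wigderson \cite{dsw}. Suppose that $m$ distinct points in real affine space are given, and that for each point, at least $\delta(m-1)$ of the others lie on lines through it that contain three or more of the points. Then the affine span of the points has dimension at most $12/\delta$.

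\begin{lemma}\label{lem:growth}
For $r\ge1$, every simple minor of $M^*$ of rank at most $r$ has at most $\ell^{50}r^{25}$ elements.
\end{lemma}

\begin{proof}
Let $\varphi(r)$ be the largest size of such a minor. The lines through a point $e$ correspond to the points that remain after contracting $e$ and simplifying. Each line has at most $\ell$ points. Hence $\varphi(r)\le1+(\ell-1)\varphi(r-1)$, and so $\varphi(50)\le\ell^{50}$.

Now take a simple minor of rank $r>50$ with $m\ge r$ elements. It is represented by $m$ distinct points that affinely span $\R^{r-1}$. Put $\delta:=24/r$, so that $r-1>12/\delta$. By the theorem above, some point $e$ lies on at least
\[
(1-24/r)(m-1)\ge(1-25/r)\,m
\]
two-point lines. Contracting $e$ gives $\varphi(r)\le\frac{r}{r-25}\varphi(r-1)$. The product of these factors from $51$ to $r$ telescopes and is at most $r^{25}$. \qed
\end{proof}

\begin{lemma}\label{lem:facets}
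Let $U\subseteq X\subseteq E$, and let $r\ge\max\{1,\nu(U)+\lambda(X)\}$. Let $R$ be a polyhedron whose matrix is either
\begin{enumerate}
\item[(a)] $[\,A_U\mid-A_Xg_X\,]$ for some $g\in\ker A$, or
\item[(b)] $A_V$ for some $V\subseteq E$ with $V\cap X=U$.
\end{enumerate}
Then the equations $y_e=0$, for $e\in U$, define at most $2\ell^{50}r^{25}$ distinct nonempty proper faces of $R$. In case (a), $R$ has at most $2\ell^{50}r^{25}+1$ facets.
\end{lemma}

\begin{proof}
Let $L:=\{w_U: w\in\ker A,\ w_{X\setminus U}=0\}$. The map $y\mapsto A_Uy$ sends $L$ into $\spn A_X\cap\spn A_{E\setminus X}$, so $\dim L\le r$. The coordinate functionals on $L$ represent a minor of $M^*$. By Lemma~\ref{lem:growth}, the nonzero ones fall into at most $2\ell^{50}r^{25}$ classes under positive proportionality.

The $U$-part of the difference of any two points of $R$ lies in $L$. This is clear in case (b). In case (a), it follows from $-A_Xg_X=A_{E\setminus X}g_{E\setminus X}$.

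So a coordinate that vanishes on $L$ is constant on $R$, and it defines no nonempty proper face. Two coordinates in the same class satisfy $y_e=\alpha y_{e'}+\alpha'$ on $R$, with $\alpha>0$. If each of them vanishes somewhere on $R$, then $\alpha'=0$, and they define the same face. In case (a), the appended column accounts for at most one more facet. \qed
\end{proof}

We obtain two kinds of merges. In neither does the cost depend on $n$. Call a subtree of $T$ \emph{good} if at most two edges of $T$ leave it.

\begin{lemma}\label{lem:few}
There is an absolute constant $\gamma$ with the following property. Let the decomposition have order $k$, and let $p\ge2k\ell$. If a good subtree $C$ is partitioned into $s\le p^2$ subtrees $C_1,\dots,C_s$, then
\[
N(E(C))\le p^{\gamma\log p}\sum_{i=1}^sN(E(C_i)).
\]
\end{lemma}

\begin{proof}
The numbers of edges that leave the subtrees $C_i$ add up to at most $2s$. So $\sum_i\lambda(E(C_i))\le2ks$. By \eqref{eq:nullity}, every almost thin set $V$ satisfies
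\[
\nu(V)+\lambda(E(C))\le1+2ks+2k\le p^4 .
\]
By Lemma~\ref{lem:facets}, all polyhedra that occur in Lemma~\ref{lem:merge} have at most $p^{O(1)}$ facets. Their dimension is at most $p^4+1$. The Kalai--Kleitman bound gives $D\le p^{O(\log p)}$. \qed
\end{proof}

\begin{lemma}\label{lem:many}
There is an absolute constant $\beta$ with the following property. Let the decomposition have order $k$ and be $c$-tame, and use the circuit guide. Let $Q\ge2k\ell$. Let $X_0$ be the union of a bag $E_z$ and some branches at $z$, and let $B_1,\dots,B_s$ be $s\le Q$ further branches at $z$. Put $X:=X_0\cup B_1\cup\dots\cup B_s$. If $E\setminus X$ consists of at most $5Q$ branches at $z$, then
\[
N(X)\le Q^{\beta c}\Big(N(X_0)+\sum_{i=1}^sN(B_i)\Big).
\]
\end{lemma}

\begin{proof}
We bound $D$ in Lemma~\ref{lem:merge}. By \eqref{eq:nullity}, every almost thin set $V$ satisfies
\[
\nu(V)+\lambda(X)\le1+kQ+5kQ\le Q^3 .
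\]
By Lemma~\ref{lem:facets}(a), every polyhedron with matrix $[\,A_V\mid-A_Xg_X\,]$, where $g\in\ker A$, has at most $Q^{O(1)}$ facets.

Suppose first that $V$ meets every branch at $z$ in an independent set. This holds for all thin sets. With $Y:=E\setminus X$, we have $-A_Xg_X=A_Yg_Y$. So these polyhedra are local when $g$ is a circuit or zero, and their diameters are at most $Q^{O(c)}$. The case $g=0$ gives $d(A_V)\le Q^{O(c)}$.

Otherwise, there is exactly one branch $B$ at $z$ for which $V\cap B$ is dependent, and $\nu(V\cap B)=1$. Let $J$ be the support of the circuit inside $V\cap B$, and let $R$ be a polyhedron with matrix $A_V$. Every vertex of $R$ has independent support, so it lies on a face $\{y_e=0\}$ with $e\in J$.

Each of these faces has matrix $A_{V\setminus\{e\}}$. By the previous case, its diameter is at most some $D'\le Q^{O(c)}$. By Lemma~\ref{lem:facets}(b), applied with $B$ in place of $X$ and with $r=k+1$, there are at most $Q^{O(1)}$ distinct such faces. A shortest path in $R$ has at most $D'+1$ vertices on each of them. Hence $d(A_V)\le Q^{O(c)}$ in this case too. \qed
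\end{proof}

The last ingredient is a standard way to split a tree.

\begin{lemma}\label{lem:split}
Let $C$ be a good subtree with $w$ nodes, and let $p\ge2$ be an integer. There is a nonempty set $Z$ of at most $2p$ nodes of $C$ with the following properties. It contains every node of $C$ that has a neighbor outside $C$. Every component of $C-Z$ has at most $w/p$ nodes and at most two neighbors in $Z$. In particular, these components are good.
\end{lemma}

\begin{proof}
Root $C$. While more than $w/p$ nodes remain, mark a lowest node whose remaining subtree has more than $w/p$ nodes, and delete that subtree. This marks between $1$ and $p-1$ nodes. Also mark the at most two nodes with a neighbor outside $C$.

Let $Z$ consist of the marked nodes and of the nodes of degree at least three in the smallest subtree containing them. There are at most $p-1$ nodes of the second kind. A component of $C-Z$ with three neighbors in $Z$ would contain such a node, which is impossible. \qed
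\end{proof}

We can now prove the main theorem. At a node of large degree, we merge the small branches first. A branch then pays a large factor only if it is correspondingly small.

\begin{theorem}\label{thm:tree}
Let $A$ have $n$ columns, line length $\ell$, and a decomposition $T$ of order $k$.
\begin{enumerate}
\item[(a)] If every node has degree at most $\theta\ge1$, and $D_{E_z}\le D$ for every node $z$, then
\[
d(A)\le(D+1)^2\,n^{O(\log(k\ell\theta))}.
\]
\item[(b)] If the decomposition is $c$-tame, then, whatever the degrees,
\[
d(A)\le n^{O(c+\log(k\ell))}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $k\le n$ and $\theta\le2n$. We prove both parts by one induction, with the following parameters.

In (a), use the straight guide, and put $p:=2k\ell\theta$ and $\mu:=0$. By \eqref{eq:bag}, every bag has a schedule of length at most $N_0:=6(D+1)^2$.

In (b), use the circuit guide, and put $p:=2k\ell$ and $\mu:=4\beta c$. Apply Lemma~\ref{lem:refine} to $X=E_z$, with $U_j=E_z$ on every leg. Taking $S=E_z$ and $Y=E\setminus E_z$ in Definition~\ref{def:tame} bounds the required diameters by $(3n+3)^c$. So every bag has a schedule of length at most $N_0:=n^{O(c)}$.

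Put $N_1:=p^{1+\gamma\log p}N_0$ and $a:=\mu+\gamma\log p+1$. We claim that every good subtree $C$ with $w$ nodes satisfies
\begin{equation}\label{eq:claim}
N(E(C))\le N_1w^a .
\end{equation}
The tree $T$ is good and has at most $2n$ nodes, and $p\le n^{O(1)}$. So the theorem follows from \eqref{eq:claim} and Lemma~\ref{lem:walk}.

We use induction on $w$. If $w\le p$, apply Lemma~\ref{lem:few} to the partition of $C$ into single nodes. Now let $w>p$, and take $Z$ from Lemma~\ref{lem:split}. Call the nodes of $Z$ and the components of $C-Z$ \emph{items}. An item $I$ has $w_I\le w/p$ nodes, and $\sum_Iw_I=w$. We have $N(E(I))\le N_1w_I^a$, by the bound for bags or by induction. We will show that
\begin{equation}\label{eq:step}
N(E(C))\le p^{\gamma\log p}\sum_I\Big(\frac{w}{w_I}\Big)^{\mu}N(E(I)).
\end{equation}
This completes the induction, because the right-hand side is at most
\[
N_1w^a\,p^{\gamma\log p}\sum_I\Big(\frac{w_I}{w}\Big)^{a-\mu}
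\le N_1w^a\,p^{\gamma\log p}\,p^{-(a-\mu-1)}=N_1w^a .
\]

In (a), there are at most $2p(1+\theta)\le p^2$ items. So \eqref{eq:step} is Lemma~\ref{lem:few}.

In (b), fix $z\in Z$. Let $C_1,\dots,C_q$ be the components of $C-Z$ whose only neighbor is $z$, ordered so that their sizes satisfy $w_1\ge\dots\ge w_q$. Then
\begin{equation}\label{eq:small}
w/w_i\ge\max\{p,i\}.
\end{equation}
Each $E(C_i)$ is a branch at $z$. Every other component of $T-z$ contains a node of $Z$ or lies outside $C$. So there are at most $2p+1$ other branches at $z$.

Put $Q_{-1}:=0$ and $Q_j:=p^{2^j}$ for $j\ge0$, and define
\[
X^{(j)}:=E_z\cup\bigcup_{i>Q_j}E(C_i).
\]
Let $j^*\ge0$ be least with $Q_{j^*}\ge q$, so that $X^{(j^*)}=E_z$. For $j=j^*,\dots,0$, we pass from $X^{(j)}$ to $X^{(j-1)}$ by Lemma~\ref{lem:many} with $Q=Q_j$. The lemma applies: at most $Q_j$ branches are added, and at most $Q_{j-1}+2p+1\le5Q_j$ stay outside.

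The component $C_i$ enters at the stage $j$ with $Q_{j-1}<i\le Q_j$. There $Q_j\le\max\{p,i\}^2$. Over this stage and all later ones, its contribution is multiplied by
\[
(Q_jQ_{j-1}\cdots Q_0)^{\beta c}\le Q_j^{2\beta c}\le\max\{p,i\}^{\mu}\le(w/w_i)^{\mu},
\]
where the last step is \eqref{eq:small}. In the same way, the contribution of $E_z$ is multiplied by at most $\max\{p,q\}^\mu\le w^\mu$. Hence
\[
N(X^{(-1)})\le w^\mu N(E_z)+\sum_{i=1}^q(w/w_i)^\mu N(E(C_i)).
\]

The set $X^{(-1)}$ is the union of the bags of the subtree formed by $z$ and $C_1,\dots,C_q$. These subtrees, for $z\in Z$, and the at most $|Z|-1$ components with two neighbors in $Z$, partition $C$ into at most $4p\le p^2$ subtrees. Lemma~\ref{lem:few} now gives \eqref{eq:step}. \qed
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Sums of Matrices with Bounded Subdeterminants}

We now give a class for which both hypotheses of Theorem~\ref{thm:tree}(b) hold automatically. We first describe the blocks.

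\begin{definition}
A matrix $G$ of full row rank is \emph{$\Delta$-bounded} if, after some scaling of its columns by nonzero reals, the following holds. For every basis $I$ there is an integer $1\le\eta\le\Delta$ such that $\eta\,G_I^{-1}G$ has integer entries of absolute value at most $\Delta$.
\end{definition}

By Cramer's rule, an integer matrix with subdeterminants at most $\Delta$ in absolute value is $\Delta$-bounded. Every circuit is a fundamental circuit of some basis. So, after the column scaling, every circuit of a $\Delta$-bounded matrix is a multiple of an integer vector with entries at most $\Delta$ in absolute value.

Next we describe the sums. A \emph{section} of a subspace of $\R^J$ is obtained by setting some coordinates to zero. A vector that spans a one-dimensional section of a kernel is a circuit.

\begin{definition}\label{def:modular}
Let $T$ be a tree. Give each node $z$ a set $E_z$ of variables and each edge $\varepsilon$ a set $F_\varepsilon$ of at most $k$ \emph{linking variables}, with all these sets disjoint. Give each node a \emph{block} $G_z$ whose columns are indexed by $E_z$ and by the sets $F_\varepsilon$ with $\varepsilon\ni z$. Assume that
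\begin{enumerate}
\item[(M1)] for each edge $\varepsilon$ there is a subspace $L_\varepsilon\subseteq\R^{F_\varepsilon}$ such that, for both ends $z$ of $\varepsilon$, every section of $\ker G_z$ projects onto a section of $L_\varepsilon$;
\item[(M2)] no nonzero vector of $\ker G_z$ is supported in a single $F_\varepsilon$.
\end{enumerate}
Let $K$ be the space of vectors that satisfy the homogeneous equations of all blocks. A matrix $A$ whose kernel is the projection of $K$ to $E:=\bigcup_zE_z$ is a \emph{modular sum of order $k$} of the blocks.
\end{definition}

This is a linear form of the generalized parallel connection along a modular flat, followed by deletion of that flat \cite{bry,oxley}. Condition (M1) always holds when $|F_\varepsilon|\le1$, with $L_\varepsilon=\R^{F_\varepsilon}$. The 2-sum of \cite{bgl} is the case of one linking variable $\xi$ and the two blocks $Ax+a\xi=0$ and $by-\xi=0,\ By=0$. There, (M2) says that $a\ne0$. Gluing two TU blocks along a triangle of coordinate functionals, as in a 3-sum, satisfies (M1). So does gluing two dyadic blocks along a common four-point line.

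\begin{lemma}\label{lem:rigid}
Let $A$ be a modular sum, and let $B$ be the branch at $z$ across an edge $\varepsilon$. Let $K_B$ be the space of solutions of the homogeneous equations of the blocks in that branch, including the variables $F_\varepsilon$.
\begin{enumerate}
\item[(a)] On $K_B$, the variables in $B$ determine all linking variables.
\item[(b)] For $S\subseteq E$, the section $K_B^S:=\{w\in K_B:w_{B\setminus S}=0\}$ projects onto a section of $L_\varepsilon$.
\item[(c)] If $S\cap B$ is independent, then on $K_B^S$ each variable in $B$ is zero or a multiple of a single variable in $F_\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (M2), by induction from the leaves.

We show by induction that every section of $K_B$ projects onto a section of $L_\varepsilon$. This includes (b). Let $z'$ be the other end of $\varepsilon$. By induction, each deeper branch restricts its linking variables to a section of its space $L_{\varepsilon'}$. The projection of $\ker G_{z'}$ already lies in $L_{\varepsilon'}$. So the deeper branches only set some variables of $G_{z'}$ to zero. Now apply (M1) at $z'$.

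For (c), let $w\in K_B^S$ vanish on $F_\varepsilon$. Then $w$ extends by zeros to a vector of $K$, so $w_B=0$ by independence. Hence each variable $e\in B$ is a linear function on the projection $L'$ of $K_B^S$ to $F_\varepsilon$. If this function is not zero, its kernel is a hyperplane of $L'$. By the previous paragraph, this hyperplane is a section of $L_\varepsilon$. So it is the kernel of one coordinate on $L'$. \qed
\end{proof}

\begin{theorem}\label{thm:modular}
Let $k\ge1$ and $\Delta\ge2$. If $A$ has $n$ columns and is a modular sum of order $k$ of $\Delta$-bounded blocks, along any tree, then
\[
d(A)\le n^{O(\log(k\Delta))}.
\]
\end{theorem}

\begin{proof}
A vector of $K$ that vanishes on $F_\varepsilon$ splits into two vectors of $K$, one on each side of $\varepsilon$. So the sets $E_z$ form a decomposition of order $k$. We bound the line length and the tameness exponent. When working at a node $z$, we use the column scaling in which $G_z$ is $\Delta$-bounded.

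Lemma~\ref{lem:rigid} has the following consequence.
\begin{enumerate}
\item[$(\star)$] If $S$ meets every branch at $z$ in an independent set, then $\ker A_S$ is isomorphic to a section of $\ker G_z$. Under this isomorphism, each coordinate in $S$ is a multiple of a coordinate of $G_z$.
\end{enumerate}

\emph{Line length.} Let $\nu(S)=2$. If $S$ is dependent on both sides of some edge of $T$, then $\ker A_S$ is spanned by two vectors with disjoint supports. In that case there are only two classes of proportional nonzero coordinates.

Otherwise, orient each edge away from a side on which $S$ is independent. At a sink $z$, $(\star)$ applies. Each class of coordinates vanishes on its own circuit of a two-dimensional section of $\ker G_z$. Such a circuit is a multiple of an integer vector with entries at most $\Delta$ in absolute value, and this vector is determined by two fixed coordinates. Hence $\ell\le(2\Delta+1)^2$.

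\emph{Circuits.} Let $g$ be a circuit of $A$. Extend it to $K$, and let $\hat g\in\ker G_z$ be its part at $z$. If $\supp(g)$ lies in one branch at $z$, then $\hat g=0$ by Lemma~\ref{lem:rigid}(a) and (M2). Otherwise, $(\star)$ applies to $S=\supp(g)$ and shows that $\hat g$ is a circuit of $G_z$. In both cases, after multiplying $g$ by a positive number, $\hat g$ is an integer vector with entries at most $\Delta$ in absolute value. This rescaling does not change the graph of a local polyhedron.

\emph{Tameness.} Let $R$ be a local polyhedron at $z$, with $f$ facets and with $S,Y,q,g$ as in Definition~\ref{def:tame}. Let $F$ be the set of the at most $qk$ linking variables between $z$ and the branches in $Y$. A pair $(y,s)$ lies in the kernel of $[\,A_S\mid A_Yg_Y\,]$ exactly when the vector that equals $y$ on $S$, $sg$ on $Y$ and zero elsewhere lies in $\ker A$. By Lemma~\ref{lem:rigid}, this kernel is isomorphic to the kernel of
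\[
G':=[\,(G_z)_H\mid (G_z)_F\,\hat g_F\,]
\]
for some set $H$ of columns of $G_z$. Each coordinate of $(y,s)$ is a multiple of a coordinate of $G'$.

Put $\Delta':=(qk+1)\Delta^2$. Every circuit of $G'$ is a multiple of an integer vector with entries at most $\Delta'$ in absolute value. This is clear for a circuit that avoids the last column. For a circuit that uses it, extend the rest of its support to a basis $I$ of $G_z$. The circuit is then proportional to $(-\eta\,(G_z)_I^{-1}(G_z)_F\,\hat g_F,\ \eta)$, which has the required form.

After a translation, $R$ is affinely isomorphic to a subset of $\ker G'$ that contains the origin and is defined by upper and lower bounds on coordinates. Delete the coordinates that vanish identically on it. It is then full-dimensional in the remaining kernel. Its dimension $\mathfrak d$ is at most $f$, because $R$ is pointed. We may assume that $\mathfrak d\ge1$.

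Parametrize this kernel by $\mathfrak d$ of its coordinates. The unit vectors of $\R^{\mathfrak d}$ correspond to circuits. So each coordinate is a linear form whose coefficient vector has norm at most $\sqrt{\mathfrak d}\,\Delta'$.

Take $\mathfrak d$ linearly independent such forms. The common zero set of $\mathfrak d-1$ of them is spanned by an integer circuit, whose parameter vector has norm at most $\sqrt{\mathfrak d}\,\Delta'$. On this circuit, the remaining form has absolute value at least $1$. So, after normalization, each of the $\mathfrak d$ coefficient vectors has distance at least $\delta:=1/(\mathfrak d\Delta'^2)$ from the span of the others.

Dadush and H\"ahnle \cite{dh} proved that a pointed $\mathfrak d$-dimensional polyhedron with this $\delta$-distance property has diameter $O((\mathfrak d^2/\delta)\log(\mathfrak d/\delta))$. Hence $R$ has diameter at most $(f+q+2)^{O(\log(k\Delta))}$. The theorem now follows from Theorem~\ref{thm:tree}(b). \qed
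\end{proof}

\begin{remark}\label{rem:example}
The subdeterminant bounds do not give Theorem~\ref{thm:modular}, even for 2-sums and $\Delta=2$. Take $m$ blocks along a path, where block $i$ is
\[
x_i=\xi_i-\xi_{i-1},\qquad y_i=2\xi_{i-1}-\xi_i .
\]
Let $\xi_1,\dots,\xi_{m-1}$ be the linking variables, so that $n=2m+2$. Setting all $x_i=0$ gives a circuit with $\xi_m=\xi_0$. Setting all $y_i=0$ gives a circuit with $\xi_m=2^m\xi_0$. Under any column scaling, one of these circuits has two nonzero entries whose ratio is at least $2^{m/2}$ in absolute value. So every integer matrix with the scaled kernel has a subdeterminant at least this large.
\end{remark}

\subsection{Branch-Width}

The \emph{branch-width} of $A$ is the least order of a decomposition in which all degrees are at most three, each leaf bag is a single column, and all other bags are empty. Some authors add one to this number. For such a decomposition, $D_{E_z}\le1$ for all $z$. So Theorem~\ref{thm:tree}(a) gives the following.

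\begin{corollary}\label{cor:bw}
A real matrix with $n$ columns, branch-width $k$ and line length $\ell$ satisfies $d(A)\le n^{O(\log(k\ell))}$. In particular, a dyadic matrix satisfies $d(A)\le n^{O(\log 2k)}$.
\end{corollary}

Since $k,\ell\le n$, this is a bound of Kalai--Kleitman type for all polyhedra, with two matroid invariants in the exponent in place of the dimension. For fixed $k$ and $\ell$, the number of facets of a face is linear in its dimension, so polynomiality alone also follows from Kalai's theorem \cite{kalai}. What the corollary adds is the logarithmic exponent.

\section{Conclusion and Outlook}\label{sec:outlook}

We showed that polynomial diameter bounds pass through an arbitrary tree of sums of bounded order when the line length is bounded. In particular, the polynomial bound for bounded subdeterminants survives any number of 2-sums and of modular sums of bounded order, although the subdeterminants themselves do not stay bounded.

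The line length enters Theorem~\ref{thm:tree} only through Lemma~\ref{lem:facets}. We do not know whether it can be removed from the exponent. If it can, then all staircase linear programs with stages of bounded size have polynomial diameter, whatever their coefficients.

One can also ask whether bounded line length alone forces a polynomial diameter. Dyadic matrices are a natural first case. By Theorem~\ref{thm:tree}(b), it would suffice to find decompositions of bounded order whose local polyhedra have polynomial diameter.

Finally, each level of our recursion loses at least a constant factor. This is harmless for polynomial bounds, but it keeps the method from giving linear ones. A Hirsch-type bound for all TU polyhedra, which motivated \cite{bgl}, would require merging schedules at an additive cost.

\end{document}
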